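# The Cost of Geodesic Pooling: Tight Exponents Separating Geodesic GNNs from the Labeling Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic GNN (GDGNN) replaces the many GNN runs of labeling methods by one run followed by pooling along shortest paths. When all node representations are needed, the known saving is only the number of layers: both approaches take quadratic time on sparse graphs. We ask whether geodesic pooling is polynomially cheaper than labeling, and show that it is once a small additive error is allowed. On graphs with $m$ edges and any cutoff distance, the optimal exponent of $m$ is $1$ for horizontal geodesics, $3/2$ for vertical geodesics, and $2$ for the labeling trick. On graphs of bounded degeneracy, vertical geodesics take near-linear time while labeling stays quadratic. The lower bounds are unconditional for algorithms that use the learned maps as black boxes. They hold for all algorithms under Orthogonal Vectors conjectures. The unconditional proof constructs set systems on which max pooling needs almost linearly many operations and sum pooling needs almost quadratically many.

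## 1 Introduction

Message passing GNNs run in linear time, but they are no more expressive than the 1-WL test [2]. Labeling methods overcome this limit by marking a target node and running the network again for each target [3, 4]. Representing all $n$ nodes of a graph with $m$ edges then costs order $nm$ per layer.

Kong, Chen and Zhang [1] proposed GDGNN to avoid the repeated runs. It computes node embeddings once and describes a pair $(v,s)$ by pooling embeddings along shortest paths. The *horizontal* geodesic is one random shortest path. The *vertical* geodesic, in its node-level form, consists of the neighbors of $s$ that lie on a shortest path to $v$. A node $v$ is represented by combining these descriptions over all $s$ within a cutoff distance.

The complexity analysis in [1] gives $O(nm)$ for all nodes. In the worst case, therefore, it saves only the depth of the network. This leaves a basic question: **is pooling along geodesics polynomially cheaper than labeling, and does the answer depend on which geodesic is pooled?**

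We answer both parts affirmatively for mean readout with small additive error. Our algorithm gives every node a uniform sample from its neighborhood, together with the *exact* geodesics to that sample. The total cost is $O(m\log n)$ for horizontal geodesics. It is $O(\alpha m\log n)$ for vertical geodesics, where $\alpha\le\sqrt{2m}$ is the degeneracy. We prove matching lower bounds, and show that labeling is quadratic even on stars.

The same results bear on two design decisions in [1]. Its authors avoid pooling all nodes on all shortest paths because of the expense, and we show that this pooling is indeed quadratic. They also suggest running a GNN inside the vertical geodesic, and leave its efficient use to future work. We determine its exponent at every polynomial level of degeneracy.

## 2 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated nodes. Its *degeneracy* $\alpha$ is the least number for which the nodes can be ordered so that each has at most $\alpha$ later neighbors. Such an order can be found in $O(m)$ time, and any $b$ nodes span at most $\alpha b$ edges. For $0<\beta\le 1/2$, let $\mathcal C_\beta$ be the class of graphs with $\alpha\le 2m^\beta$. The class $\mathcal C_{1/2}$ contains all graphs.

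Write $\mathcal N(v)$ for the neighbors of $v$. Let $B_j(v)$ and $Q_j(v)$ be the nodes at distance at most $j$ and exactly $j$ from $v$. Define
$$W(v,s)=\{w: d(v,w)+d(w,s)=d(v,s)\},$$
$$\mathrm{Near}(v,s)=W(v,s)\cap\mathcal N(v),\qquad F(v,s)=W(v,s)\cap\mathcal N(s).$$
The last two sets are the two sides of the vertical geodesic. Node-level GDGNN uses the far side $F(v,s)$.

**Models.** We are given a cutoff $k$ and embeddings $\mathbf h_w$, such as the output of one GNN run. The representation of $v$ is
$$z_v=\frac1{|B_k(v)|}\sum_{s\in B_k(v)}g(v,s),\qquad g(v,s)=\phi\big(d(v,s),\mathbf h_v,\mathbf h_s,\mathbf q(v,s)\big),$$
where $\phi$ is a learned map into $[0,1]$. Vector outputs are treated one coordinate at a time.

Let $\boxplus$ be a commutative, associative pooling operation with an identity, such as sum or max. An MPNN has a constant number of layers of the form
$$\mathbf x_w\leftarrow\mathrm{UPD}\big(\mathbf x_w,\ \boxplus_{w'\in\mathcal N(w)}\mathrm{MSG}(\mathbf x_w,\mathbf x_{w'})\big).$$
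The models differ in the vector $\mathbf q(v,s)$.

- **Hor** pools $\mathbf h_w$ along a uniformly random shortest path. Here $g$ is the expectation over the path.
- **Vert** pools $\mathbf h_w$ over $F(v,s)$, as in Equation 4 of [1].
- **Vert-GNN** runs an MPNN on the induced subgraph $\mathcal G[F(v,s)]$ and pools its outputs (Equation 5).
- **Vert-Deg** pools a learned function of $\mathbf h_w$ and the degree of $w$ in $\mathcal G[F(v,s)]$ (Equation 6).
- **Interval** pools $\mathbf h_w$ over all of $W(v,s)$.
- **Label** takes the output at $s$ of an MPNN run on $\mathcal G[B_k(v)]$ with $v$ marked.

**Two measures of cost.** *Time* is measured on a randomized word RAM. We suppress factors polynomial in the size of an embedding and in the time to evaluate a learned map.

*Calls* are counted for *black-box algorithms*. Such an algorithm sees the graph and may compute on it for free, but holds embeddings as opaque objects. One call applies $\boxplus$ or a learned map to objects already held. A call to $\phi$ returns a number, and any other call returns a new opaque object. Objects may be reused freely.

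For either measure, the *exponent* of a model on $\mathcal C_\beta$ is the infimum of all $c$ with the following property. Some algorithm of cost $O(m^c)$ estimates all $z_v$ within $1/3$, with probability at least $2/3$, for every graph in $\mathcal C_\beta$ and every choice of cutoff, embeddings, pooling operation and maps.

**Conjectures.** In $r$-OV we are given $r$ sets of $N$ vectors in $\{0,1\}^D$. We ask whether one can choose a vector from each so that their coordinatewise product is zero. The $r$-OV conjecture says that no randomized algorithm does this in time $N^{r-\delta}D^{O(1)}$ for any $\delta>0$ [12, 13]. We write OV for 2-OV.

These forms of the conjectures hold if CNF-SAT with unbounded clause width has no exponential speedup over exhaustive search. That hypothesis is listed as open in [14], after the reported refutations of its bounded-width versions. We use the conjectures only for lower bounds on time.

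## 3 Sampled Geodesic Graph Neural Network

### 3.1 Intuition and Overview

A few uniform samples $s\in B_k(v)$ suffice to estimate $z_v$. The difficulty is that finding the geodesics to even one sample can require a search of the whole graph. Following Cohen [5], we correlate the samples: rank the nodes at random, and let each $v$ choose the lowest-ranked node in its ball. Every node on a shortest path from $v$ to its sample chooses the same sample at a smaller radius. Geodesics can therefore be assembled from those of neighbors.

A horizontal geodesic extends the geodesic of one neighbor. A vertical geodesic is a union of the geodesics of several neighbors, and these overlap. Max pooling is unaffected by overlaps, but sum pooling must remove them. We show that passing the sets explicitly costs a factor $\alpha$, and that this factor cannot be avoided.

**Theorem 1.** *For every $0<\beta\le1/2$, the exponents are as follows.*

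| Model | On $\mathcal C_\beta$ | On all graphs |
|---|---|---|
| Hor | $1$ | $1$ |
| Vert or Interval, restricted to max pooling | $1$ | $1$ |
| Vert | $1+\beta$ | $3/2$ |
| Vert-GNN | $1+2\beta$ | $2$ |
| Interval | $2$ | $2$ |
| Label | $2$ | $2$ |

*For calls, the table holds unconditionally. For time, the upper bounds hold unconditionally. The time lower bounds in the last four rows hold under the OV conjecture (3-OV for Vert-GNN), even with sum pooling and ReLU networks.*

Sections 3.2 and 3.3 give the algorithm, and Section 3.4 explains the lower bounds. The proofs are in Appendices A to C.

### 3.2 Pair-wise Geodesic Sampling

One *round* draws a uniformly random ranking of $\mathcal V$. Let $\sigma_j(v)$ be the lowest-ranked node of $B_j(v)$, which is uniform in that ball. Call $(v,j)$ *active* if $d(v,\sigma_j(v))=j$. Equivalently, $j=0$ or $\sigma_j(v)\ne\sigma_{j-1}(v)$.

**Lemma 2.** *Let $(v,j)$ be active with $j\ge1$, and let $s=\sigma_j(v)$. Then*
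$$\mathrm{Near}(v,s)=\{w\in\mathcal N(v):\sigma_{j-1}(w)=s\},$$
*and $(w,j-1)$ is active for every $w$ in this set.*

In step $j=1,\dots,k$, each $w$ with $(w,j-1)$ active sends $\sigma_{j-1}(w)$ to its neighbors. A node adopts the lowest-ranked value it receives if that value improves on its own. By Lemma 2 this computes $\sigma_j$, and the senders of an adopted value $s$ are exactly $\mathrm{Near}(v,s)$. We stop early if no pair is active. Each active pair also performs one of the following updates.

#### 3.2.1 Horizontal Geodesics

The number of shortest paths satisfies $c(s,s)=1$ and
$$c(v,s)=\sum_{w\in\mathrm{Near}(v,s)}c(w,s).$$
Node $v$ picks $w\in\mathrm{Near}(v,s)$ with probability $c(w,s)/c(v,s)$. It sets $\mathbf q(v,s)=\mathbf h_v\boxplus\mathbf q(w,s)$, where $\mathbf q(s,s)=\mathbf h_s$.

#### 3.2.2 Vertical Geodesics

We have $F(s,s)=\emptyset$, and $F(v,s)=\{v\}$ when $d(v,s)=1$. At larger distances,
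$$F(v,s)=\bigcup_{w\in\mathrm{Near}(v,s)}F(w,s).\tag{1}$$
For max pooling, we apply (1) directly to the pooled vectors. The same works for Interval, because $W(v,s)=\{v\}\cup\bigcup_{w\in\mathrm{Near}(v,s)}W(w,s)$. For general pooling we store the sets in (1) explicitly, and pool over $F(v,\sigma_k(v))$ at the end of the round.

### 3.3 Node-level Representation

Let $\hat z_v$ be the average, over independent rounds, of the value of $\phi$ computed for $(v,\sigma_k(v))$.

**Theorem 3.** *Let $1/n\le\varepsilon<1$ and $0<\eta<1$. After $\lceil2\varepsilon^{-2}\ln(2n/\eta)\rceil$ rounds, $|\hat z_v-z_v|\le\varepsilon$ holds for all $v$ with probability at least $1-\eta$. For every cutoff, the expected time and number of calls per round are*

1. *$O(m\log n)$ for Hor, and for Vert and Interval with max pooling;*
2. *$O(\alpha m\log n)$ for Vert;*
3. *$O(\alpha m\log n+\alpha^2n)$ for Vert-Deg and Vert-GNN.*

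No smoothness of the learned maps is needed. All four GDGNN variants become near-linear on graphs of bounded degeneracy, even if some nodes have very large degree.

The estimates keep every distinction that has a constant margin. For example, take $k=2$ and let $g$ indicate whether $F(v,s)$ spans an edge. Then $z_v=0$ in the $4\times4$ rook's graph. In the Shrikhande graph $z_v=6/16$, since each of the six edges inside $\mathcal N(v)$ is the vertical geodesic of one non-neighbor. So the separation exhibited in [1] survives sampling.

For Vert-Deg, matrix multiplication gives a subquadratic bound on all graphs. Let $\omega<2.372$ be the matrix multiplication exponent [21].

**Proposition 4.** *One round for Vert-Deg can be performed in expected time $m^{(3\omega-1)/(\omega+1)+o(1)}=O(m^{1.82})$. Conversely, an $O(m^c)$-time algorithm for Vert-Deg with error $1/3$, where $c\ge1$, detects 4-cliques in $t$-node graphs in time $O(t^{2c})$.*

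The proof is in Appendix D.

### 3.4 Optimality

The OV lower bound for Vert uses a very simple statistic: the fraction of nodes $s\in B_5(v)$ with $|F(v,s)|<\deg(s)$. The construction must keep the balls small. Otherwise the few nodes with large vertical geodesics would be lost in the average.

The unconditional bound must exclude every way of sharing partial sums between different geodesics. It rests on the following theorem.

**Theorem 5.** *Fix an integer $p\ge2$. Let $t$ be large, $N=t^p$, $D=pt$, and $\ln^2N\le T\le N$. Let $A\subset\{0,1\}^D$ consist of the $N$ vectors with exactly one $1$ in each of $p$ consecutive blocks of length $t$. There are $u_1,\dots,u_T\in\{0,1\}^D$ for which the sets $Y_a=\{j:a\cdot u_j>0\}$ are nonempty and satisfy the following.*

*For every $A'\subseteq A$, a sequence of additions that starts from variables $\xi_1,\dots,\xi_T$ and produces all the sums $\sum_{j\in Y_a}\xi_j$, $a\in A'$, has length*
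$$\Omega\big(|A'|\,T/\log^{p+2}N\big).$$

The *maxima* over these sets take only $DT+pN$ operations: compute one maximum per coordinate, then combine $p$ of them for each $a$. For $T=N$, max pooling therefore costs $O(N^{1+1/p})$, while sum pooling costs $N^2$ up to logarithmic factors.

**Limitations.** Some error is necessary: under OV, exact evaluation is quadratic for every model above (Appendix C.5). Additive estimates need not preserve arguments based on exact counts, such as Theorem 1 of [1]. Our results concern the representations of all nodes, and do not accelerate prescribed link queries. The black-box measure excludes subtraction of embeddings, so only the conditional bounds cover algorithms that use it. Finally, we do not determine the time exponent of Vert-Deg on all graphs. It lies between $3/2$ (under OV) and $1.82$.

## 4 Related Works

**Efficient expressive GNNs.** Shortest-path networks [10] and PathNN [11] also aggregate over distant nodes, and they enumerate the relevant pairs or paths. ESAN [9] samples subgraphs to reduce the cost of graph-level prediction. The closest GNN work is ELPH/BUDDY [8], which passes MinHash and HyperLogLog sketches as messages to estimate counts of distance labels around a link. It does not recover geodesics or evaluate networks on them. We know of no earlier subquadratic algorithm for node-level GDGNN on general graphs.

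**Distance sketches.** The samples $\sigma_j(v)$ and their $O(m\log n)$ computation are Cohen's least-element lists [5]. They estimate statistics of the identity and distance of nearby nodes [6]. The closure under shortest paths in Lemma 2 is familiar from such lists and from Thorup–Zwick clusters [7]. Our contribution on this side is the exact extraction of geodesics and its tight cost. We also use the edge-scanning idea of Chiba and Nishizeki [19] and the degree splitting of Alon, Yuster and Zwick [20].

**Lower bounds.** Encoding OV by a layer of coordinate nodes goes back to Roditty and Vassilevska Williams [15]. Theorem 5 concerns the gap between OR-circuits and SUM-circuits for a Boolean matrix [17]. The largest earlier gap we know of for $N\times N$ matrices is $\Omega(\sqrt N/\log^2N)$, due to Find et al. [16]. Theorem 5 gives $N^{1-\delta}$ for every $\delta>0$. Its proof adapts Nechiporuk's method of charging rectangles to gates (see [17]). It uses random submatrices of the inner-product matrix, in the spirit of Pudlák and Rödl [18].

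## 5 Conclusions

Running the GNN once gives a polynomial advantage over labeling when all node representations are needed to small additive error. The size of the advantage depends on the geodesic. One shortest path is almost free, the vertical geodesic costs a factor of the degeneracy, and a general GNN inside it costs that factor again. Summing over all nodes on shortest paths loses the advantage entirely.

# Appendix

## A Proofs of the Upper Bounds

*Proof of Lemma 2.* Let $w\in\mathrm{Near}(v,s)$. Then $d(w,s)=j-1$ and $s\in B_{j-1}(w)\subseteq B_j(v)$. Since $s$ has the lowest rank in the larger ball, $\sigma_{j-1}(w)=s$, and $(w,j-1)$ is active. Conversely, a neighbor $w$ with $\sigma_{j-1}(w)=s$ has $d(w,s)\le j-1$, so it lies on a shortest path from $v$ to $s$. ∎

Write $F_v=F(v,\sigma_k(v))$ and $H_n=\sum_{i\le n}1/i$.

**Lemma 6.** *For every node $v$:*

*(a) the expected number of $j$ with $(v,j)$ active is at most $H_n$;*

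*(b) the expected sum of $|F(v,\sigma_j(v))|$ over those $j$ is at most $2\alpha H_n$;*

*(c) $\mathbb E|F_v|\le\alpha$;*

*(d) $F_v\subseteq B_k(v)$, and $\Pr[w\in F_v]\le\deg(w)/|B_k(v)|$ for every $w$.*

*Proof.* We omit $v$ from $B_j$ and $Q_j$. The pair $(v,j)$ is active with probability
$$\frac{|Q_j|}{|B_j|}\le\sum_{|B_{j-1}|<i\le|B_j|}\frac1i,$$
where $B_{-1}=\emptyset$. Summing gives (a).

For $j\ge1$, the pairs $(w,s)$ with $s\in Q_j$ and $w\in F(v,s)$ are exactly the edges between $Q_{j-1}$ and $Q_j$. There are at most $\alpha(|Q_{j-1}|+|Q_j|)$ of them. The expectation in (b) is therefore at most
$$\sum_{j\ge1}\frac{\alpha(|Q_{j-1}|+|Q_j|)}{|B_j|}\le2\alpha H_n.$$

By the same correspondence, $\sum_{s\in B_k}|F(v,s)|$ is at most the number of edges inside $B_k$, which gives (c). Finally, $w\in F_v$ implies that $d(v,w)<k$ and $\sigma_k(v)\in\mathcal N(w)$, which gives (d). ∎

*Proof of Theorem 3.* We first check correctness. The set $F(v,s)$ consists of the penultimate nodes of the shortest paths from $v$ to $s$. Grouping these paths by their second node proves (1). For Hor, the probabilities of the choices along any shortest path multiply to $1/c(v,s)$, so the path is uniform given the ranking. Thus, with exact arithmetic, each round gives a value in $[0,1]$ with mean $z_v$.

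The counts $c(v,s)$ can be exponentially large, so we store them in floating point with relative rounding error $\rho$. Each comes from additions of positive numbers nested to depth $O(m)$, and has relative error $O(m\rho)$. A path has fewer than $n$ steps, so its law changes by $O(nm\rho)$ in total variation. A mantissa of $O(\log n)$ bits makes this at most $\varepsilon/2$.

By Hoeffding's inequality, the average of $R$ rounds differs from its mean by more than $\varepsilon/2$ with probability at most $2e^{-R\varepsilon^2/2}$. For the stated $R$ this is at most $\eta/n$. A union bound over $v$ proves the accuracy claim.

We now bound the cost.

1. An active pair $(v,j)$ spends $O(\deg v)$ operations on messages and on the updates for Hor or max pooling. Lemma 6(a) gives $O(m\log n)$.
2. Each set on the right of (1) is a subset of $F(v,s)$. Using a marking array, the union costs $O(\deg(v)\,|F(v,s)|)$. Lemma 6(b) gives $O(\alpha m\log n)$ in total. The final pooling costs $O(\alpha n)$ by Lemma 6(c).
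3. To build $\mathcal G[F_v]$, scan the later neighbors of each node of $F_v$ in a degeneracy order. This costs $O(\alpha|F_v|)$, as does running the MPNN or counting degrees. Lemma 6(c) gives an additional $O(\alpha^2n)$. ∎

Stopping at a sufficiently large constant multiple of the expected cost gives worst-case bounds with success probability $2/3$. Since $n\le2m$, this proves the upper bounds in the first four rows of Theorem 1. For Interval and Label, one sample for one node can be drawn and evaluated directly in $O(m)$ operations, so both exponents are at most $2$.

## B Proof of Theorem 5

We give each pair $(a,j)$ a sign. The signs have a positive average on each $Y_a$, but almost no positive bias on any large product set. A short sequence of additions would divide most pairs $(a,j)$ with $j\in Y_a$ into large product sets, which is impossible.

Set
$$\gamma=2^{-p-3},\qquad \ell=\lceil8\gamma^{-2}\ln N\rceil,\qquad K=\lceil2\ell/\gamma\rceil.$$

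**Step 1: the signs.** Choose the $u_j$ independently and uniformly. Let $\chi(a,j)=1$ if $a\cdot u_j$ is odd, and $\chi(a,j)=-1$ otherwise. For $I\subseteq A$ and $J\subseteq[T]$, let $\chi(I,J)$ be the sum of the signs over $I\times J$.

Each sign has mean zero. The event $a\cdot u_j=0$ has probability $2^{-p}$ and forces the sign $-1$. Hence $\chi(a,j)\mathbf 1[j\in Y_a]$ has mean $2^{-p}=8\gamma$. By Hoeffding's inequality, with probability at least $1-Ne^{-8\gamma^2T}=1-o(1)$,
$$\sum_{j\in Y_a}\chi(a,j)\ge4\gamma T\qquad\text{for all }a\in A.\tag{2}$$
In particular, $|Y_a|\ge4\gamma T\ge K$ for large $t$.

Suppose $I$ consists of $\ell$ vectors that are linearly independent over $\mathbb F_2$, and $|J|=\ell$. The $\ell^2$ signs on $I\times J$ are then independent and uniform, so
$$\Pr[\chi(I,J)>\gamma\ell^2]\le e^{-\gamma^2\ell^2/2}\le N^{-4\ell}.$$
There are at most $N^{2\ell}$ such pairs $(I,J)$. We can therefore fix the $u_j$ so that (2) holds and $\chi(I,J)\le\gamma\ell^2$ for all of them. Averaging over $\ell$-element subsets of $J$ gives $\chi(I,J)\le\gamma\ell|J|$ for every such $I$ and every $J$ with $|J|\ge\ell$.

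Any $\ell^p$ vectors of $A$ use at least $\ell$ different positions in some block. They thus contain $\ell$ linearly independent vectors. From an arbitrary $I$, remove independent groups of size $\ell$ until fewer than $\ell^p$ vectors remain. This shows that
$$\chi(I,J)\le(\gamma|I|+\ell^p)\,|J|\qquad\text{for all }I\subseteq A\text{ and }|J|\ge\ell.\tag{3}$$

**Step 2: cutting the sums into pieces.** View the additions as a circuit with $M$ gates of fan-in two. Delete all gates that feed no required output. There is no cancellation, and each output has coefficients $0$ and $1$. So every gate $x$ computes the sum over a set $S(x)\subseteq[T]$. Moreover, the part of the circuit below the output for $a$ is a binary tree with leaf set $Y_a$, since two paths from one node to that output would produce a coefficient of at least $2$.

Call $x$ *big* if $|S(x)|\ge K$. A big gate is a *bottom*, *chain* or *branching* gate if it has zero, one or two big children, respectively. We assign a *piece* $\Pi(x)$ to each bottom or chain gate.

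- For a bottom gate, $\Pi(x)=S(x)$.
- For a chain gate, follow big children $x=x_0,x_1,\dots$. Stop at the first $i$ for which $i=\ell$ or $x_i$ is not a chain gate. Put $\Pi(x)=S(x_0)\setminus S(x_i)$.

The piece depends only on the gate and not on the output above it. Every piece has size at most $\ell K$.

Fix $a\in A'$. The big gates of its tree form a subtree containing the root. Its bottom gates have disjoint sets of size at least $K$, so there are at most $T/K$ of them. There are fewer branching gates than bottom gates. Each maximal path of chain gates ends directly above a different bottom or branching gate, so there are at most $2T/K$ such paths.

Cut each of these paths, from the top, into runs of $\ell$ gates and at most one shorter final run. Take the piece of the top gate of each run, and the piece of each bottom gate. These pieces partition $Y_a$, because the lowest big ancestor of any leaf is a bottom or chain gate.

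Bottom pieces have size at least $K\ge\ell$. Pieces of full runs have size at least $\ell$, since each chain gate contributes at least one leaf. Discard all pieces of size less than $\ell$. At most one is discarded per path, so at most $2T\ell/K\le\gamma T$ elements of $Y_a$ are lost.

**Step 3: counting.** For each gate $x$ with $|\Pi(x)|\ge\ell$, let $I_x$ be the set of $a\in A'$ whose partition uses the piece of $x$. Summing over these gates,
$$\sum_x|I_x|\,|\Pi(x)|\le\sum_{a\in A'}|Y_a|\le T|A'|.$$
Now (2) and (3) give
$$4\gamma T|A'|\ \le\ \gamma T|A'|+\sum_x\chi\big(I_x,\Pi(x)\big)\ \le\ 2\gamma T|A'|+M\ell^{p+1}K.$$
Therefore $M\ge2\gamma T|A'|/(\ell^{p+1}K)$. Since $\ell$ and $K$ are $O(\log N)$, the theorem follows. ∎

## C Proofs of the Lower Bounds in Theorem 1

The lower bound $1$ is immediate: on a perfect matching with distinct embeddings, $\phi$ can give every node an unrelated output. We treat the other four rows.

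### C.1 Two constructions

Let $A$ and $U$ be lists of $N$ and $T$ vectors in $\{0,1\}^D$, with $D\le N^\beta$. Assume that $U_a=\{u\in U:a\cdot u>0\}$ is nonempty for every $a\in A$. Both constructions have a *source* node for each $a\in A$ and distinguished nodes called *hubs*. Both can be built in $O(ND)$ time.

**Lemma 7.** *Let $T\le N^\beta$, and let $\Gamma$ be any graph on $U$. There is a graph in $\mathcal C_\beta$ with $O(ND)$ edges such that, for every source $a$:*

- *at least $9/10$ of $B_5(a)$ consists of hubs;*
- *for each hub $s\in B_5(a)$, the set $F(a,s)$ is a copy of $U_a$ and induces $\Gamma[U_a]$.*

*Proof.* Split $A$ into $\lceil N/T^2\rceil$ batches of size at most $T^2$, and build a separate graph for each batch. Split a batch into $T$ groups of size at most $T$. Its graph has six layers.

| Layer | Nodes | Edges to the previous layer |
|---|---|---|
| 0 | the sources | none |
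| 1 | $e_{i,c}$ for $i\in[T]$, $c\in[D]$ | to each $a$ in group $i$ with $a[c]=1$ |
| 2 | $f_{i,c}$ for $i\in[T]$, $c\in[D]$ | to $e_{i,c}$ |
| 3 | the coordinates $c\in[D]$ | to $f_{i,c}$ for all $i$ |
| 4 | a copy of $U$, with the edges of $\Gamma$ | from $u$ to each $c$ with $u[c]=1$ |
| 5 | $45TD$ hubs | to all of layer 4 |

Each batch has $O(T^2D)$ edges and $T^2\le N$, so $N\le m=O(ND)$. Removing the layers in the order $5,0,1,2,4,3$ shows that $\alpha\le T+D\le2m^\beta$.

An edge changes the layer by at most one. So a node $u$ in layer 4 of the batch of $a$ has $d(a,u)\ge4$, with equality exactly when $a\cdot u>0$. All hubs of that batch are therefore at distance $5$, and their vertical geodesics are as claimed.

A path between sources in different groups must visit layer 3, so it has length at least $6$. Hence $B_5(a)$ contains at most $T$ sources. It contains at most $2T+2TD+D\le5TD$ nodes other than hubs. ∎

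**Lemma 8.** *Let $T\le N+1$. There is a graph in $\mathcal C_\beta$ with $O(ND)$ edges, containing $U$ as a set of nodes, such that for every source $a$, at least $9/10$ of $B_4(a)$ consists of hubs, and $W(a,s)\cap U=U_a$ for every hub $s$.*

*Proof.* Take nodes for $A$, $[D]$ and $U$, and join each vector to the coordinates where it equals $1$. Add a node $o$ adjacent to all of $U$. Attach $9(N+D+T+1)$ hubs to $o$ as leaves. Then $m\ge N$ and $\alpha\le D+1\le2m^\beta$. The shortest paths from $a$ to a hub $s$ are exactly the paths $a,c,u,o,s$ with $a[c]=u[c]=1$. ∎

In both graphs, $z_a\ge0.9$ if $g(a,s)=1$ for all hubs in the ball, and $z_a\le0.1$ if $g(a,s)=0$ for all of them. An estimate with error $1/3$ separates these cases.

In the reductions from OV and 3-OV, the input sets are $A$, $A_2$ and, when present, $A_3$. We may assume that $A$ has no zero vector. We may also assume $D\le N^\beta/3$, since otherwise exhaustive search takes time $D^{O(1)}$.

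### C.2 Vert and Interval

**Calls.** Fix $p>1/\beta$, and take $A$ and $U=(u_j)$ from Theorem 5. For Vert, use $T=\lfloor N^\beta\rfloor$ and Lemma 7 with $\Gamma$ edgeless. For Interval, use $T=N$ and Lemma 8. In both cases $m=O(N^{1+1/p})$.

Let the embeddings be distinct unit vectors, and let $\boxplus$ be addition. For a source $a$, let $\phi_a$ equal $1$ on the tuples
$$\big(d(a,s),\mathbf h_a,\mathbf h_s,\mathbf q(a,s)\big),\qquad s\text{ a hub in }B_k(a),$$
and $0$ elsewhere.

Run a black-box algorithm with $\phi\equiv0$. Let $E_a$ be the event that it calls $\phi$ on one of these tuples. Outside $E_a$, the run is identical to the run with $\phi_a$ and the same random bits. The event $\hat z_a\le1/3$ has probability at least $2/3$ under $\phi\equiv0$, and at most $1/3$ under $\phi_a$. Hence $\Pr[E_a]\ge1/3$.

It follows that in some run, $E_a$ occurs for at least $N/3$ sources. For each of them, that run builds $\mathbf q(a,s)$ by additions for some hub $s$. Substitute $\xi_j$ for the embedding of every copy of $u_j$, and $0$ for every other embedding. The additions now produce $\sum_{j\in Y_a}\xi_j$ for at least $N/3$ vectors $a$.

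By Theorem 5, the run makes $\Omega(NT/\log^{p+2}N)$ calls. The exponents are therefore at least $(1+\beta)/(1+1/p)$ for Vert and $2/(1+1/p)$ for Interval. Let $p\to\infty$.

**Time for Vert.** Split $A_2$ into $O(N^{1-\beta})$ parts of size at most $\lfloor N^\beta\rfloor-1$. For each part, let $U$ be that part together with the all-ones vector, and apply Lemma 7. With $\mathbf h_w=(1,\deg w)$ and sum pooling, a fixed ReLU network computes
$$g(v,s)=\min\{1,\ \deg(s)-|F(v,s)|\}.$$
For a source $a$ and a hub $s$ in its ball, this is $1$ if some vector of the part is orthogonal to $a$, and $0$ otherwise.

An $O(m^{1+\beta-\delta})$ algorithm, repeated $O(\log N)$ times per part to reduce its error probability, thus solves OV in time
$$N^{1-\beta}(ND)^{1+\beta-\delta}\cdot O(\log N)\le N^{2-\delta/2}D^{O(1)}.$$

**Time for Interval.** Let $U$ be $A_2$ together with the all-ones vector, and apply Lemma 8. Take $\mathbf h_w=(\mathbf 1[w\in U],\,T)$ and
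$$g(v,s)=\min\{1,\ T-|W(v,s)\cap U|\}.$$
At hubs, $g(a,s)$ indicates whether $a$ has an orthogonal partner. One evaluation on a graph with $O(ND)$ edges therefore solves OV.

### C.3 Vert-GNN

Let $X$ and $X'$ be sets of at most $N^\beta/3$ vectors, and let $\tau(a,b,b')$ be a predicate with values in $\{0,1\}$. Apply Lemma 7 to the following list $U$.

- Each element of $X$ or $X'$ contributes a copy of the all-ones vector. Its embedding records its type and its actual vector.
- Each coordinate $c$ contributes a *marker*, which is the $c$-th unit vector. Its embedding records its type and this unit vector.

In $\Gamma$, join every node of $X$ to all markers and to all nodes of $X'$.

For a hub $s$ in the ball of $a$, the set $F(a,s)$ consists of $X$, $X'$ and the markers $c$ with $a[c]=1$. In the first layer of the inner MPNN, each $b\in X$ sums the vectors of its marker neighbors and so learns $a$. In the second layer, it sends $\tau(a,b,b')$ to each $b'\in X'$. Summing, pooling and clipping gives
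$$g(a,s)=\max_{b\in X,\ b'\in X'}\tau(a,b,b').$$

**Calls.** Take $D=O(\log N)$, let $A$ consist of distinct nonzero vectors, and let $|X|=|X'|=\lfloor N^\beta/3\rfloor$. Each call evaluates $\tau$ on at most one triple. Compare $\tau\equiv0$ with the indicator of a single triple, as in C.2. The run with $\tau\equiv0$ must evaluate each triple of $A\times X\times X'$ with probability at least $1/3$. It therefore makes $\Omega(N^{1+2\beta})$ calls in expectation, while $m=O(N\log N)$.

**Time.** Orthogonality of a triple is computed by
$$\tau(a,b,b')=\mathrm{ReLU}\Big(1-\sum_c\mathrm{ReLU}\big(a[c]+b[c]+b'[c]-2\big)\Big).$$
Split $A_2$ and $A_3$ into parts of size at most $N^\beta/3$, and use each of the $O(N^{2-2\beta})$ pairs of parts as $(X,X')$. An $O(m^{1+2\beta-\delta})$ algorithm then solves 3-OV in time $N^{3-\delta/2}D^{O(1)}$.

### C.4 Label

Take a star with one leaf for each vector of $A$ and of $A_2$, and let $k=2$. The star belongs to every $\mathcal C_\beta$. Embeddings record types and vectors. Given a predicate $\tau(a,b)$, use the following four layers when the leaf $a\in A$ is marked.

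1. The center reads the vector of its marked neighbor.
2. Each leaf $b\in A_2$ reads this vector and computes $\tau(a,b)$.
3. The center sums these values and clips the sum at $1$.
4. Every leaf copies the result, and the center keeps it.

Then $z_a=\max_b\tau(a,b)$. Taking $\tau$ to be orthogonality gives the time bound, since $m=2N$. For distinct vectors and arbitrary $\tau$, the comparison in C.3 gives at least $N^2/3$ calls. This completes the proof of Theorem 1. ∎

### C.5 Exact evaluation

Take the graph used in the OV reduction for Interval, but with cutoff $2$. Then $B_2(a)\cap U=U_a$. Evaluate $z_a$ exactly for $g=\mathbf 1[s\in U]$ and for $g=\mathbf 1[d(v,s)=0]$. The ratio of the two values is $|U_a|$, and these numbers decide OV. Neither function uses $\mathbf q$, so the argument applies to every model. It is essentially the reduction of [15].

## D Proof of Proposition 4

**Algorithm.** Compute all sets $F_v$ in expected time $O(m^{3/2}\log n)$ by Theorem 3. It remains to find the degrees in each $\mathcal G[F_v]$. Call a node *light* if its degree in $\mathcal G$ is at most a threshold $\theta$, and *heavy* otherwise.

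Scanning the adjacency lists of the light nodes of $F_v$ finds every edge of $\mathcal G[F_v]$ with a light endpoint. By Lemma 6(d), the expected cost for one $v$ is of order at most
$$\sum_{w\in B_k(v)\ \text{light}}\frac{\deg(w)^2}{|B_k(v)|}\le\theta^2.$$

There are at most $2m/\theta$ heavy nodes. Form the matrix whose row $v$ indicates the heavy nodes of $F_v$, and multiply it by the adjacency matrix of the heavy nodes. Entry $(v,w)$ of the product counts the heavy neighbors of $w$ in $F_v$, which supplies the remaining contributions to the degrees. The product splits into $O(\theta)$ square products of order $O(m/\theta)$.

The two parts cost $O(m\theta^2)+\theta(m/\theta)^{\omega+o(1)}$. Choosing $\theta=m^{(\omega-1)/(\omega+1)}$ gives the stated bound.

**Reduction.** Let $H$ be a graph on $t$ nodes. Build a graph with four layers:

- a source $v_{xy}$ for each edge $xy$ of $H$;
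- a node $x'$ for each $x\in V(H)$;
- a copy of $H$;
- $36t$ hubs, each adjacent to the whole copy of $H$.

Join $v_{xy}$ to $x'$ and $y'$. Join $x'$ to every node of the copy of $H$ that is not a neighbor of $x$, including $x$ itself. The graph has $O(t^2)$ edges. Let $k=3$.

All hubs are at distance $3$ from $v_{xy}$. Any source within distance $3$ of $v_{xy}$ is adjacent to $x'$ or $y'$. The ball thus has at most $4t$ nodes other than hubs, and hubs make up at least $9/10$ of it.

For a hub $s$, the set $F=F(v_{xy},s)$ is the complement in $V(H)$ of the common neighborhood of $x$ and $y$. The number of edges inside that common neighborhood is
$$|E(H)|-\sum_{w\in F}\Big(\deg_H(w)-\tfrac12\deg_{H[F]}(w)\Big).$$
Store $\deg_H(w)$ in $\mathbf h_w$ and $|E(H)|$ in $\mathbf h_s$. Vert-Deg can then compute this integer and clip it to $[0,1]$. The representation of $v_{xy}$ is at least $0.9$ if $xy$ lies in a 4-clique, and at most $0.1$ otherwise. ∎
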